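# Distributed Learning of Average Belief With Rounded Running Averages: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed learning of average belief when each of $n$ agents updates its running average recursively and rounds it to a bounded grid of step $\Delta$ after every division. The samples are independent and lie in $[-1,1]$. It is shown that under every order-preserving rounding rule, even a randomized and time-varying one, the worst-case root-mean-square error of the network mean at time $t$ is at least of order
$$n^{-1/2}\max\{t^{-1/2},\,(\Delta/t)^{1/4},\,\Delta\}.$$
Order-preserving rules with rounding error at most $3\Delta/2$ are then constructed which attain this order. They do so up to an additive $O(\Delta)$ at a prescribed time, and up to an additive $O(\Delta^{1-\eta})$ at all times, for any fixed $\eta\in(0,1/2)$. Hence, for $\varepsilon$ above a constant multiple of $\Delta$, the best order-preserving rule reaches accuracy $\varepsilon$ in $\Theta(1+1/(n\varepsilon^2)+\Delta/(n^2\varepsilon^4))$ iterations. The lower bound adapts the argument that limits the overhang of a stack of blocks. It also shows that a read-once branching program needs $\Omega(\beta^{-3})$ nodes to detect a bias $\beta$ in a coin.

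## 1. Introduction

Distributed averaging is a basic primitive for estimation and control over networks [2]. Since agents are digital devices, much effort has gone into understanding it under quantization [3, 4, 5]. In that work the numbers to be averaged are given at the outset.

Zhang, Liu, Liu, Liu and Başar [1] let each agent learn its number, called its belief, from a stream of samples. Each agent feeds the increments of its running average into a consensus iteration. They consider two sources of quantization: integer messages, and a division that returns multiples of $\Delta$. Under conditions on the weights, and for beliefs off the rounding boundaries, they prove that every agent eventually stays within $1+\Delta/2$ of the average belief.

A running average can be computed from the sum of all samples, or recursively from its previous value. Both forms appear in [1], but they differ once the division is rounded. The analysis there covers the first form, which requires an exact and unbounded sum. In the present work we ask how much accuracy survives when that sum is dropped and the rounding rule is chosen as well as possible.

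Rounding to nearest is known to discard small updates, and stochastic rounding is the usual remedy [6]. A rounded moving average with constant gain is studied for individual sequences in [7]. A rounded register is also a finite-memory estimator. With $S$ states and time-invariant transitions, the best limiting error in estimating the bias of a coin has order $S^{-1/2}$ [8, 9]. Transitions that depend on time are more powerful [10, 11], and the risk of Gaussian mean estimation under a state budget has recently been studied in [12]. Our lower bound does not follow from any bound for general finite-state estimators, because such estimators can violate it (Proposition 2).

The closest earlier work concerns distinguishing coins of bias $1/2\pm\beta$ from $t$ tosses [13, 14]. Braverman, Garg and Zamir [14] showed that logarithmically many states suffice for $\beta=t^{-1/3+a}$, while polynomially many are needed for $\beta=t^{-1/3-a}$, for fixed $a>0$. Our construction borrows their idea of nesting majority-type votes without a stack. Our lower bound borrows the two-potential argument by which Paterson, Peres, Thorup, Winkler and Zwick [15] proved that $V$ blocks overhang a table by $O(V^{1/3})$.

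We make three contributions. First, we prove a lower bound for all order-preserving rounding rules, with a regime of order $t^{-1/4}$ between the times $1/\Delta$ and $1/\Delta^3$. Second, we construct rules that attain this rate, whereas the two standard rules stop improving. Third, we determine the order of the smallest branching program for the coin problem.

Section 2 gives the model. Sections 3 and 4 state the results, Section 5 proves them, and Section 6 concludes.

## 2. Problem Formulation

At each time $t\ge1$, agent $i\in\{1,\dots,n\}$ receives a sample $x_i(t)\in[-1,1]$. The samples are i.i.d. over time and independent across agents. The local belief is $\bar x_i=E[x_i(t)]$, and the average belief is $\bar x=\frac1n\sum_i\bar x_i$.

Let $N=1/\Delta$ be a positive integer, and let $\mathcal G=\Delta\mathbb Z\cap[-2,2]$. Agent $i$ keeps a *register* $z_i(t)\in\mathcal G$, with $z_i(0)=0$ and
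$$z_i(t)=\mathcal R_{i,t}\Big(\frac{(t-1)z_i(t-1)+x_i(t)}{t}\Big).\tag{1}$$
We call the family $\{\mathcal R_{i,t}\}$ a *rounding rule*.

**Assumption 1.** Every map $\mathcal R_{i,t}:[-2,2]\to\mathcal G$ is nondecreasing. The maps may be random, with any joint distribution, but they are independent of the samples. □

This includes nearest, directed, dithered and stochastic rounding, with thresholds that may vary with the agent, the time and the grid cell. It excludes carrying the rounding residual to the next step, which would take a second register.

As in [1], the agents set $y(1)=z(1)$ and run
$$y(t+1)=W(t)\mathcal Q(y(t))+y(t)-\mathcal Q(y(t))+z(t+1)-z(t).\tag{2}$$
Here $W(t)$ is a doubly stochastic matrix consistent with the neighbor graph. The map $\mathcal Q$ is the message quantizer, or the identity if messages are exact.

The update (2) preserves $\sum_i y_i(t)=\sum_i z_i(t)$. Writing $\bar y(t)=\frac1n\sum_i y_i(t)$, we define
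$$\mathrm{err}(t)^2=E(\bar y(t)-\bar x)^2=E\Big(\frac1n\sum_i\big(z_i(t)-\bar x_i\big)\Big)^2 .\tag{3}$$
This is the part of the error that the consensus iteration cannot remove, since
$$\frac1n\sum_iE(y_i(t)-\bar x)^2=\mathrm{err}(t)^2+\frac1n\sum_iE(y_i(t)-\bar y(t))^2.\tag{4}$$
It depends on neither the graphs nor $\mathcal Q$. For comparison, agents that store exact sums and round the quotient to nearest achieve
$$\mathrm{err}(t)\le (nt)^{-1/2}+\Delta/2.\tag{5}$$

## 3. Effects of Rounded Division

### 3.1 Standard Rules

We begin with the two usual rules. Stochastic rounding is the map $q\mapsto\Delta\lfloor q/\Delta+U\rfloor$, where $U$ is uniform on $[0,1)$ and drawn afresh for each agent and time.

**Proposition 1.**

1) Let every sample equal $1$ with probability $1/10$, and $0$ otherwise. If $N$ is a sufficiently large multiple of $40$, rounding to nearest gives $\mathrm{err}(t)\ge1/50$ for all $n$ and all $t\ge2N$.

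2) Let every sample be uniform on $\{-1,1\}$. Then stochastic rounding gives $\mathrm{err}(t)^2\to\Delta/(2n)$. □

Thus the rounding operator of [1], when used in the recursion (1), leaves a bias that does not vanish as the precision increases.

### 3.2 Lower Bound

**Theorem 1.** *Suppose that Assumption 1 holds, and let $S=|\mathcal G|\le5/\Delta$. For every $n$ and $t$, there are sample distributions on $\{-1,1\}$, with means in $[-1/2,1/2]$, such that*
$$\mathrm{err}(t)\ge\frac1{64\sqrt n}\max\Big\{\frac1{\sqrt t},\ \frac1{(St)^{1/4}},\ \frac1S\Big\}.$$
*The same holds if $\mathcal G$ is any set of $S$ reals and (1) is replaced by $z_i(t)=\Phi_{i,t}(z_i(t-1),x_i(t))$ with a fixed initial value, provided that the maps $\Phi_{i,t}$ are nondecreasing in both arguments and independent of the samples.* □

The last statement covers floating-point formats and arbitrary gains in $[0,1]$.

The idea of the proof is as follows. To separate two beliefs at distance $\varepsilon$, a computation needs about $\varepsilon^{-3}$ pairs of a time and a threshold that are sensitive to their difference. When order is preserved, each pair can be that sensitive for only an $\varepsilon$ fraction of all beliefs. There are $St$ pairs, so $St$ must be at least of order $\varepsilon^{-4}$.

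### 3.3 Matching Rules

**Theorem 2.** *The following bounds are achieved, for all $n$ and all sample distributions, by rules that satisfy Assumption 1 and $|\mathcal R_{i,t}(q)-q|\le3\Delta/2$. The maps are independent across agents and times, and their laws depend on neither $n$ nor the distributions.*

*(a) For each $\Delta$ and each prescribed time $T$, there is a rule with*
$$\mathrm{err}(T)\le C\Big(\frac{T^{-1/2}+(\Delta/T)^{1/4}}{\sqrt n}+\Delta\Big),$$
*where $C$ is an absolute constant.*

*(b) For each $\Delta$ and each $\eta\in(0,1/2)$, there is a single rule such that, for all $t\ge1$,*
$$\mathrm{err}(t)\le C_\eta\Big(\frac{t^{-1/2}+(\Delta/t)^{1/4}}{\sqrt n}+\Delta^{1-\eta}\Big),$$
*where $C_\eta$ depends only on $\eta$.* □

Solving Theorems 1 and 2(a) for the time gives the following.

**Corollary 1.** *Let $\varepsilon\ge2C\Delta$. The least $t$ at which some rule satisfying Assumption 1 guarantees $\mathrm{err}(t)\le\varepsilon$ for all sample distributions is, up to absolute constant factors,*
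$$1+\frac1{n\varepsilon^2}+\frac{\Delta}{n^2\varepsilon^4}.\qquad\square$$

By (5), the last term is the cost of dropping the exact sum.

**Remark 1.** For samples bounded by $K$ and registers in $[-2K,2K]$, replace $\Delta$ by $\Delta/K$ and multiply all errors by $K$. The guarantee $1+\Delta/2$ of [1] is independent of $K$. For fixed $n$ and $\Delta$, reaching $\mathrm{err}(t)\le1+\Delta/2$ takes $O(K^2)$ iterations with exact sums. With (1) and Assumption 1, it takes $\Omega(K^3)$ in the worst case. □

**Remark 2.** By (4), Theorem 1 bounds the agents' own errors on every graph sequence. Theorem 2 also carries over when messages are exact and $W$ is fixed, with second singular value $\sigma_2<1$. Indeed, $a(t)=\|y(t)-\bar y(t)\mathbf 1\|_2/\sqrt n$ then satisfies $a(t)\le\sigma_2a(t-1)+3/t+3\Delta/2$. Hence $a(t)=O(1/t+\Delta)$, with a constant depending only on $\sigma_2$. □

## 4. Updates That Do Not Preserve Order

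Order preservation cannot be removed from Theorem 1. We include the next example only to show this. It uses the digit order of Kitaev's phase estimation [17].

**Proposition 2.** *For every integer $\ell\ge1$, there is a randomized, time-varying estimator with $S=O(\ell2^\ell)$ states that estimates the mean of any distribution on $[-1,1]$ with root-mean-square error $O(2^{-\ell})$ from $t=O(\ell4^\ell)$ samples.* □

With the same $S$ and $t$, a single order-preserving register has worst-case error $\Omega(\ell^{-1/2}2^{-3\ell/4})$.

One part of our argument does apply to arbitrary updates. A *read-once branching program* is here a finite acyclic directed graph with a start node. Each internal node reads a fresh coin toss and follows one of two edges, and each terminal node accepts or rejects.

**Corollary 2.** *Let $0<\beta\le1/4$. Suppose that such a program accepts with probability at least $2/3$ when heads has probability $1/2+\beta$, and at most $1/3$ when heads has probability $1/2-\beta$. Then it has at least $(18\beta)^{-3}$ internal nodes.* □

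The order is attained by the usual truncated sequential test, which runs a counter with $O(1/\beta)$ values for $O(1/\beta^2)$ tosses. For $t$ tosses and $\beta=t^{-1/3-a}$, the corollary requires $\Omega(t^{3a})$ states. This gives the polynomial lower bound of [14] with an explicit exponent.

## 5. Analysis

### 5.1 Preliminaries

A *coin family* is a finite sequence of polynomials $f_1,f_2,\dots$ in which each member is either a constant in $[0,1]$, or has the form
$$f(p)=pf_+(p)+(1-p)f_-(p)\tag{6}$$
for two earlier members $f_+$ and $f_-$. All members map $[0,1]$ into $[0,1]$.

**Lemma 1.** *Fix $p\in[1/4,3/4]$ and $a\ge0$. If $V$ members of a coin family satisfy $f'(p)>a$, then every member satisfies $f'(p)\le a+3V^{1/3}$.* □

The two potentials below correspond to the second moment and the spread in [15]. We express them through chords of a convex function, as in [16].

*Proof:* Associate with each member the affine function
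$$\phi_f(s)=f'(p)-a+s\,(f(p)-\tfrac12),\qquad s\in\mathbb R.$$
Set $\psi_0(s)=|s|/2$ and $\psi_r=\max\{\psi_{r-1},\phi_{f_r}\}$. Each $\psi_r$ is convex, piecewise linear and $\frac12$-Lipschitz. If $f_r'(p)\le a$, then $\phi_{f_r}\le\psi_0$. Hence at most $V$ steps change the function.

Consider such a step. Then $f=f_r$ has the form (6), and differentiating (6) gives
$$\phi_f(s)=p\,\phi_{f_+}\Big(s+\frac1p\Big)+(1-p)\,\phi_{f_-}\Big(s-\frac1{1-p}\Big).$$
Since $\phi_f$ is affine, this identity also holds with $\phi_f$ in place of both $\phi_{f_\pm}$. Moreover, $\phi_{f_\pm}\le\psi_{r-1}$. Therefore $\phi_f$ cannot exceed $\psi_{r-1}$ at two points whose distance is $D=1/(p(1-p))$. By convexity, $I=\{\phi_f>\psi_{r-1}\}$ is an interval of length at most $D$. In particular, every $\psi_r$ agrees with $\psi_0$ outside a bounded set.

Define
$$\mathcal A_r=\int(\psi_r-\psi_0)\,ds,\qquad \mathcal E_r=\int\big(\tfrac14-(\psi_r')^2\big)\,ds.$$
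The function $g=\psi_r-\psi_{r-1}$ vanishes outside $I$. On $I$ the slope $\psi_r'$ is constant, and $\int_Ig'=0$. Thus $\mathcal E_r-\mathcal E_{r-1}=\int_I(g')^2$. If $s_0$ is the midpoint of $I$, integration by parts and the Cauchy–Schwarz inequality give
$$(\mathcal A_r-\mathcal A_{r-1})^2=\Big(\int_I(s-s_0)g'\,ds\Big)^2\le\frac{D^3}{12}(\mathcal E_r-\mathcal E_{r-1}).$$
Write $\psi,\mathcal A,\mathcal E$ for the final values. Summing over at most $V$ steps and using Cauchy–Schwarz again,
$$\mathcal A^2\le VD^3\mathcal E/12.\tag{7}$$

Let $B=\psi(0)$, so that $f'(p)\le a+B$ for every member. The Lipschitz property gives $\psi-\psi_0\ge\max\{B-|s|,0\}$, whence $\mathcal A\ge B^2$. Next, bound $\frac14-(\psi')^2$ by $\frac12-\psi'$ for $s>0$, and by $\frac12+\psi'$ for $s<0$. Each bound integrates to $B$, so $\mathcal E\le2B$. Now (7) gives $B^3\le VD^3/6$. Since $D\le16/3$, we obtain $B\le3V^{1/3}$. ∎

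*Proof of Corollary 2:* The acceptance probabilities from the nodes, listed in reverse topological order, form a coin family. By the mean value theorem, the member at the start node has derivative at least $1/(6\beta)$ at some $p\in[1/4,3/4]$. Apply Lemma 1 with $a=0$. ∎

### 5.2 Proof of Theorem 1

We prove the general statement. Condition on all the maps, and first consider one agent. Let its samples equal $1$ with probability $p\in P=[1/4,3/4]$, and $-1$ otherwise.

Let $v_1<\dots<v_S$ be the register values, and put $v_{S+1}=\infty$. For $0\le s\le t$, define
$$F_{s,k}(p)=\Pr\nolimits_p(z(s)\ge v_k).$$
By monotonicity, for each $s\ge1$ and $k$ there are indices $k_+\le k_-$ such that $\Phi_s(z,\pm1)\ge v_k$ exactly when $z\ge v_{k_\pm}$. Hence
$$F_{s,k}=pF_{s-1,k_+}+(1-p)F_{s-1,k_-}.$$
These functions form a coin family with at most $St$ nonconstant members. Since $F_{s-1,k_+}\ge F_{s-1,k_-}$, induction gives $F_{s,k}'\ge0$. Also, $\int_PF_{s,k}'\,dp\le1$.

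For $a>0$, let $V_a(p)$ count the members whose derivative at $p$ exceeds $a$. Markov's inequality gives $\int_PV_a\,dp\le St/a$. Put $M(p)=\max_kF'_{t,k}(p)$. If $M(p)>u$, then $V_{u/2}(p)\ge(u/6)^3$ by Lemma 1. The set of such $p$ therefore has measure at most $432\,St/u^4$. Integrating over $u$ and splitting at $u=6(St)^{1/4}$, we get
$$\int_PM\,dp\le\big(3+\tfrac23\big)(St)^{1/4}.$$

There are two simpler bounds. First, $\int_PM\,dp\le\sum_k\int_PF'_{t,k}\,dp\le S$. Second, $F'_{t,k}$ is the covariance of an indicator with the score of $t$ tosses, so $M\le\frac12\sqrt{t/(p(1-p))}$. Altogether,
$$\int_PM\,dp\le\Lambda:=\min\{\sqrt t,\ 4(St)^{1/4},\ S\}.\tag{8}$$

Set $\delta=1/(8\Lambda)\le1/8$. Fix any real $b$, and let $\hat p=(z(t)-b+1)/2$. The event $\{\hat p\ge p+\delta/2\}$ has the form $\{z(t)\ge v_k\}$, so
$$\Pr\nolimits_p(\hat p\ge p+\tfrac\delta2)+\Pr\nolimits_{p+\delta}(\hat p<p+\tfrac\delta2)\ge1-\int_p^{p+\delta}M.$$
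Integrating over $p\in[1/4,3/4-\delta]$ and using (8) yields
$$\int_P\Pr\nolimits_p(|\hat p-p|\ge\tfrac\delta2)\,dp\ge\tfrac12-\delta-\delta\Lambda\ge\tfrac14.$$
Now draw $p$ uniformly from $P$. The agent's belief is $2p-1$, and
$$E\big(z(t)-(2p-1)-b\big)^2=4E(\hat p-p)^2\ge\delta^2/4.$$
As $b$ was arbitrary, the agent's error has variance at least $\delta^2/4$.

Finally, draw $p_1,\dots,p_n$ independently in this way. Given the maps, the errors $z_i(t)-\bar x_i$ are independent. Their average thus has second moment at least $\delta^2/(4n)$. This remains true after averaging over the maps. Hence some fixed $(p_1,\dots,p_n)$ gives $\mathrm{err}(t)\ge1/(16\Lambda\sqrt n)$. ∎

### 5.3 Proof of Theorem 2

The agents use independent copies of one rule, which we describe for an agent with belief $\mu$. The register will walk on a coarse grid. The direction of each step comes from a test that uses nearby register values as workspace.

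**Step 1: moves.** Call $k=z/\Delta$ the *position*. A *move* sends $k$ to $k+u(k,x)$, where $x$ is the current sample. We require that:

- $u(k,x)\in\{-1,0,1\}$ is nondecreasing in $x\in\mathbb R$ and keeps the register in $\mathcal G$;
- there is no $k$ such that $k$ can go up while $k+1$ can go down.

The function $u$ may be drawn at random.

Every move at a time $t>6N$ can be realized by a rounding map. Indeed, the argument $q=z+(x-z)/t$ in (1) then satisfies $|q-z|<\Delta/2$. For $q\in[k\Delta-\Delta/2,k\Delta+\Delta/2)$, define
$$\mathcal R_t(q)=\Delta\big[k+u\big(k,\ k\Delta+t(q-k\Delta)\big)\big].$$
This map performs the move, is nondecreasing, and has error at most $3\Delta/2$.

Let $\varphi$ be a nondecreasing map from a set of positions to positions, with $|\varphi(k)-k|\le w$. It can be carried out in $w$ moves, which we call a *transport*. To see this, let each $k$ travel toward $\varphi(k)$ at unit speed, and leave unoccupied positions fixed. After $s$ moves the traveler is at the median of $k-s$, $\varphi(k)$ and $k+s$. This is nondecreasing in $k$, so travelers never cross. If travelers from $k<k'$ meet at $v$, then $k-s<v<k'+s$. This forces $\varphi(k)\ge v\ge\varphi(k')$, so both have arrived. The moves are therefore well defined.

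**Step 2: tests.** Fix a reference value $c$. If $|c|\le3/2$, a *vote* is the sign of $x-c-U$, where $U$ is fresh and uniform on $[-3,3]$. Its mean is $(\mu-c)/3$. If $|c|>3/2$, a vote is the constant $-\operatorname{sgn}c$.

A *test of radius $w$* is a fixed-length sequence of moves that maps the window $\{-w,\dots,w\}$ into itself, fixes all other positions, and takes position $0$ to an *outcome* in $\{-1,1\}$. A test can be translated to any center without changing its reference value.

We build tests from counters. A *counter of size $m$* starts at $0$, takes independent $\pm1$ steps, and stops at $\pm m$ or after $m^2$ steps.

*A counter driven by votes.* In round $r=0,\dots,m^2-1$, every position $j$ with $|j|<m$ and $j\equiv r\pmod2$ moves by the current vote. Each round is one move.

*A counter driven by a test.* Suppose that an inner test has radius $w$ and length $\tau\ge w$. In round $r$, treat the same positions $j$ one after another, as follows.

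1. Transport each $k\in\{-m,\dots,m\}$ to $k+w\operatorname{sgn}(k-j)$, keeping $j$ fixed.
2. Run the inner test centered at $j$.
3. Transport the displaced positions back, keeping $j\pm1$ fixed.

A register at $j$ moves by the outcome of the inner test, and any other register returns to its place. Since a step changes parity, an unstopped counter takes exactly one step per round.

*Reading the counter.* For $j=-m+1,\dots,m-1$ in turn, move position $j$ up with probability $(j+m)/(j+m+1)$. From a final count $Y$, the register reaches $m$ with probability $(Y+m)/(2m)$. Then transport $m$ to $1$, and the other counts to $-1$. This takes at most $3m$ moves, and the outcome has mean $E[Y]/m$.

The first construction has radius $m$ and length at most $6m^2$. The second has radius $m+w$ and length at most $m^3(\tau+2w)+3m\le6m^3\tau$. We pad both with idle moves to these lengths. Nesting counters of sizes $m_1,\dots,m_d$, with $m_1$ innermost, gives a test with
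$$\text{radius }m_1+\dots+m_d,\qquad\text{length }6^dA^3/m_1,\qquad A:=m_1\cdots m_d.\tag{9}$$

**Lemma 2.** *Let $\xi$ be the outcome of this test, $e=c-\mu$, and $\gamma=2^{-d}/5$. There is $\kappa\in[\gamma A,A]$, depending only on the sizes, such that*
$$e\,E\xi\le0,\qquad|E\xi|\ge\gamma\min\{A|e|,1\},\qquad|E\xi+\kappa e|\le4dA^2e^2.\qquad\square$$

*Proof:* Consider a counter of size $m$ whose steps have mean $b$. Let $\sigma$ be its stopping time, and put $\rho_m(b)=E\sigma/m^2\le1$. By Wald's identity, the outcome has mean $mb\rho_m(b)$.

Each step raises the expected square of the count by at most $1+2m|b|$. Hence $m^2\Pr(|Y|=m)\le(1+2m|b|)E\sigma$. Also, $m^2\Pr(|Y|<m)\le E\sigma$. Adding these gives
$$\rho_m(b)\ge\frac1{2+2m|b|}.\tag{10}$$
Moreover, $\sigma/m^2$ is a $[0,1]$-valued function of $m^2$ independent signs, each having relative entropy at most $b^2$ from a fair sign. By Pinsker's inequality,
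$$|\rho_m(b)-\rho_m(0)|\le m|b|.\tag{11}$$

Set $\kappa=\frac A3\prod_i\rho_{m_i}(0)$, which lies in $[\gamma A,A]$ by (10). Suppose that $|c|\le3/2$. Put $b_0=-e/3$ and $b_i=m_ib_{i-1}\rho_{m_i}(b_{i-1})$, so that $E\xi=b_d$. The first claim is immediate, as are the others when $e=0$. Otherwise, (10) gives $1/|b_i|\le2/(m_i|b_{i-1}|)+2$. Thus
$$\frac1{|b_d|}\le\frac{3\cdot2^d}{A|e|}+2^{d+1},$$
which proves the second claim. Since $m_i|b_{i-1}|\le A|e|$, (11) shows that the products $\prod_i\rho_{m_i}(b_{i-1})$ and $\prod_i\rho_{m_i}(0)$ differ by at most $dA|e|$. This proves the third.

If $|c|>3/2$, then $\xi=-\operatorname{sgn}e$ surely and $A|e|\ge1/2$. All three claims follow. ∎

**Step 3: cycles.** For part (a), set $d=m=1$. For part (b), set $d=\lceil1/\eta\rceil$, and let $m$ be the least power of two with $m\ge\Delta^{-\eta}$. Below, $C$ denotes constants that are absolute in (a) and depend only on $\eta$ in (b). Define
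$$H=2dm,\quad h=H\Delta,\quad L=4/\gamma,\quad A_j=2^jm,\quad\varepsilon_j^2=h/A_j=2^{1-j}d\Delta.$$

Let $J\ge0$ be the largest index with $\varepsilon_J\ge Lh$. If there is none, then $\Delta\ge1/C$, and stochastic rounding satisfies the theorem trivially. For $j\le J$ we have $hA_j\le L^{-2}$. In particular, $h\le1/4$ and $A_j\Delta\le1/4$.

Call a position $k$ *coarse* if $H$ divides $k$ and $|k\Delta|\le3/2+h$. Cycle number $r=0,1,\dots$ starts from a coarse position $k\equiv rH\pmod{2H}$. A cycle of *level* $j$ takes it to $k+H\xi$, where $\xi$ is the outcome of a test with $A=A_j$ and $c=k\Delta$. The new position is again coarse, because the votes point inward when $|c|>3/2$. We implement a cycle as follows.

*Part (b).* Since $A_j\le N\le m^d$, we can write $A_j=m_1\cdots m_d$ with $m_1=m$ and every $m_i$ a power of two not exceeding $m$. The test has radius at most $H/2$. Run it simultaneously around all possible starting positions $k$, whose windows are disjoint. Then transport $k\pm1$ to $k\pm H$. The register stays within $h$ of its starting value.

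*Part (a).* Here $H=2$, and the test is one counter of size $A=A_j$ driven by votes. Split the residue class $2r$ modulo $4$ into $A$ classes modulo $4A$. Treat these classes in turn, doing the following for all $k$ in the current class at once.

1. Transport each coarse position $k+2i$, for $1\le i<2A$, to $k+A+i$, keeping $k$ fixed. This clears a window of radius $A$ around $k$.
2. Run the test around $k$, if $k$ is coarse.
3. Transport the displaced positions back, and the outcomes $k\pm1$ to $k\pm2$.

Both transports are nondecreasing and take at most $A$ moves. A register that has stepped changes its residue modulo $4$, so it is tested only once in the cycle.

In both parts the register stays in $[-2,2]$. By (9), a cycle of level $j$ takes at most $Cm^28^j$ moves.

**Step 4: the schedule.** Use stochastic rounding for $t\le6N$. Next, transport the position to the nearest multiple of $2H$, in $H\le N$ moves. Then run epochs $j=0,\dots,J$. Epoch $j<J$ consists of $\lceil2L\varepsilon_j^2/h^2\rceil$ cycles of level $j$, and epoch $J$ repeats cycles of level $J$ forever.

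The timing is deterministic, and epoch $j<J$ lasts at most $C4^j/\Delta$ steps. Thus any time $t$ in this epoch satisfies $t\le C4^j/\Delta$. Also, $\varepsilon_J<\sqrt2Lh$. For every $j\le J$ and every $t$ in epoch $j$, it follows that
$$\varepsilon_j\le C\big((\Delta/t)^{1/4}+h\big).\tag{12}$$

**Step 5: the error.** For $t\le6N$, let $\omega(s)$ denote the rounding error at time $s$. Then
$$t\,(z(t)-\mu)=\sum_{s\le t}\big(x(s)-\mu+s\,\omega(s)\big).$$
The summands are martingale differences bounded by $8$. Hence $z(t)$ is unbiased, with variance at most $64/t$. Hoeffding's lemma also gives
$$E\cosh\big(\lambda(z(6N)-\mu)\big)\le\exp(6\lambda^2\Delta),\qquad\lambda>0.\tag{13}$$
The transport that follows changes the register by at most $h$.

Let $e$ denote the register minus $\mu$ at the start of a cycle, and let $e'=e+h\xi$ be its value at the end. We claim that at the start of every cycle in epoch $j^*\le J$,
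$$Ee^2\le C\varepsilon_{j^*}^2.\tag{14}$$

Fix $\lambda=1/\varepsilon_{j^*}$, so that $L\lambda h\le1$. For $j\le j^*$, put $u_j=\lambda^2\varepsilon_j^2\ge1$. In a cycle of level $j$, Lemma 2 gives
$$E[\cosh\lambda e'\mid e]\le\cosh(\lambda e)\Big(1+\lambda^2h^2-\lambda h\tanh(\lambda|e|)\,\big|E[\xi\mid e]\big|\Big).$$
If $\lambda|e|\ge Lu_j$, then $\tanh(\lambda|e|)\ge1/2$ and $A_j|e|\ge L\lambda h$. In that case $|E[\xi\mid e]|\ge\gamma L\lambda h=4\lambda h$, so the bracket is at most $1-\lambda^2h^2$. Otherwise, $\cosh\lambda e\le\exp(Lu_j)$. Combining the two cases,
$$E\cosh\lambda e'\le(1-\lambda^2h^2)E\cosh\lambda e+2\lambda^2h^2\exp(Lu_j).\tag{15}$$

We show by induction that $E\cosh\lambda e\le3\exp(2Lu_j)$ at the start of each epoch $j\le j^*$. For $j=0$, this follows from (13), since $\exp(\lambda h)\le3$ and $\varepsilon_0^2\ge2\Delta$. If it holds for some $j<j^*$, iterating (15) through that epoch gives the bound
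$$3+2\exp(Lu_j)\le3\exp(Lu_j)=3\exp(2Lu_{j+1}).$$
Since $u_{j^*}=1$, (15) now gives $E\cosh\lambda e\le5\exp(2L)$ throughout epoch $j^*$. This proves (14).

For the bias, Lemma 2 and (14) show that a cycle of level $j$ satisfies
$$|Ee'|\le(1-h\kappa)|Ee|+4dhA_j^2Ee^2\le(1-\gamma hA_j)|Ee|+Ch^2A_j.$$
Initially $|Ee|\le h$, so by induction $|Ee|\le Ch$ at the start of every cycle.

In part (b), the register is always within $h$ of its value at the start of the current cycle. In part (a), omit the cycle that would be unfinished at time $T$, and use idle moves from then on. By (12) and (14), for all $t$ in (b) and for $t=T$ in (a),
$$|Ez(t)-\mu|\le Ch,\qquad\sqrt{E(z(t)-\mu)^2}\le C\big(t^{-1/2}+(\Delta/t)^{1/4}+h\big).$$
The registers of different agents are independent. Thus (3) gives
$$\mathrm{err}(t)\le Cn^{-1/2}\big(t^{-1/2}+(\Delta/t)^{1/4}\big)+Ch.$$
Finally, $h=2\Delta$ in (a), and $h\le4d\Delta^{1-\eta}$ in (b). ∎

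### 5.4 Proof of Proposition 1

1) The register stays in $[0,1]$. Suppose that $t>N/4$ and that the previous value is $z\le1/8$. A zero leaves the register unchanged, because $z/t<\Delta/2$. A one never lowers it, and raises it by at least $\Delta$ if $t<7N/4$, because then $(1-z)/t>\Delta/2$. Since $1/8\in\mathcal G$ and the update is monotone, a register that is at least $1/8$ at any time from $N/4$ onward remains so.

Consequently, $z(t)\ge1/8$ for all $t\ge2N$ whenever at least $N/8$ ones occur at times in $(N/4,7N/4)$. The expected number of these ones is $3N/20-1/10$, so this event has probability tending to $1$ as $N\to\infty$. Therefore $\mathrm{err}(t)\ge E\bar y(t)-1/10\ge1/40-o(1)$, uniformly in $n$ and $t\ge2N$.

2) The register stays in $[-1,1]$ and has mean zero. For $t\ge2N$, it moves by $\Delta$ toward $x$ with probability $|x-z|/(t\Delta)$. Since $E[|x-z|\mid z]=1$,
$$Ez(t)^2=(1-2/t)\,Ez(t-1)^2+\Delta/t.$$
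Hence $Ez(t)^2\to\Delta/2$. Independence across agents completes the proof. ∎

### 5.5 Proof of Proposition 2

Convert each sample $x$ into a bit that equals $1$ with probability $(x+2)/4$. The bits have a mean $\theta\in[1/4,3/4]$.

For $j=\ell,\ell-1,\dots,0$, let $M_j=64\ell2^j$, and count the ones among $2^jM_j$ fresh bits modulo $M_j$. Dividing the residue by $M_j$ gives a point $a_j\in\mathbb R/\mathbb Z$. By Hoeffding's inequality, its distance from $2^j\theta$ is below $1/8$, except with probability $2\exp(-2\ell)$. This holds for all $j$ together, except with probability $O(4^{-\ell})$.

Let $b_\ell$ be $a_\ell$ rounded to the nearest multiple of $1/8$. For $j<\ell$, let $b_j$ be the solution of $2b_j=b_{j+1}$ in $\mathbb R/\mathbb Z$ that is nearer to $a_j$.

On the good event, $b_\ell$ is at distance below $1/4$ from $2^\ell\theta$. Suppose that $b_{j+1}$ is at distance $\delta<1/4$ from $2^{j+1}\theta$. Then one of the two antipodal solutions is at distance $\delta/2$ from $2^j\theta$. It is at distance below $1/4$ from $a_j$, and so it is the one selected. Thus $b_0$, taken in $[0,1)$, is within $2^{-\ell-2}$ of $\theta$. The output $4b_0-2$ has root-mean-square error $O(2^{-\ell})$.

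During stage $j$, the memory holds one of $M_j$ residues and, if $j<\ell$, one of $2^{\ell-j+2}$ values of $b_{j+1}$. This makes $O(\ell2^\ell)$ states. The number of samples is $\sum_j2^jM_j=O(\ell4^\ell)$. ∎

## 6. Conclusion

We have determined what the learning algorithm of [1] loses when each agent keeps a rounded running average in place of an exact sum. For order-preserving rounding on a bounded grid, and accuracies $\varepsilon$ above a constant multiple of $\Delta$, the worst-case learning time acquires the term $\Delta/(n^2\varepsilon^4)$. This term is both necessary and sufficient.

Two questions remain. Our rules may err by $3\Delta/2$ in one operation, and we have not shown that the same rate is attainable for all distributions by rules that always return a neighboring grid point. We also do not know how far the term $\Delta^{1-\eta}$ can be reduced for a rule that must be accurate at all times.
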